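# Transformers without Diagonal Attention: Strictly More Expressive, at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention normally lets every token attend to itself. Shi et al. (2021) proved that Transformers remain universal approximators when this diagonal of the attention matrix is masked. Their theorem treats one sequence length under Lebesgue measure, and its networks are exponentially deep. We determine exactly which functions these Transformers approximate under an arbitrary distribution on sequences of all lengths. Without positional encodings, this class contains the one obtained with full attention and can be strictly larger: full attention sees only the proportions of the tokens, whereas masking the diagonal reveals their counts. The whole class is reached with one head of size one, one feed-forward neuron per block, weights in $[-2,2]$ and two attention layers, and two is optimal. We also remove the diagonal from any given Transformer, at a cost polynomial in its size and in the logarithms of the sequence length and inverse accuracy. Finally, we characterize the approximable functions for every mask and every number of attention layers.

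## 1 Introduction

The Transformer (Vaswani et al., 2017) underlies BERT (Devlin et al., 2019) and most later language models. Its tokens communicate only through self-attention, whose cost is quadratic in the sequence length. Sparse Transformers lower this cost by masking entries of the attention matrix, so it is useful to know which entries can be spared.

Shi et al. (2021) learned the importance of each entry during pre-training and found that the diagonal entries, called *diag-attention*, matter least. They supported this with a theorem. For a fixed length $n>2$ and $1<p<\infty$, Transformers without diag-attention are universal approximators in $L^p$, using two heads of size one and four feed-forward neurons per block.

Later work has reduced the number of attention layers and covered other masks (Kajitsuka & Sato, 2024; Cheng et al., 2025). However, universality at a fixed length says little about how two masks compare. One network processes sequences of many lengths, in which tokens repeat. Moreover, the construction of Shi et al. tabulates the target on a grid. Its depth is exponential in the input dimension even if the target is itself a small Transformer.

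In this paper, we compare the two masks exactly, for every input distribution. Dropping the diagonal from full attention never loses a function and can gain new ones (Theorem 1). A given Transformer can be replaced by one without diag-attention that is only polynomially larger, even on exponentially long sequences (Theorem 2). The method extends to every mask (Theorem 3). It shows when the diagonal of a sparse mask is redundant (Theorem 4) and how many attention layers a connected mask needs (Theorem 5).

## 2 Related Work

### 2.1 Transformer Block and Self-Attention

A sequence is a matrix $Z\in\mathbb R^{n\times d}$ whose rows $Z_i$ are the tokens. For each length $n\ge2$, a *mask* gives each position $i$ a nonempty set $\mathcal N_i\subseteq[n]$. *Full attention* is the mask $\mathcal N_i=[n]$. The mask *without diag-attention* is $\mathcal N_i=[n]\setminus\{i\}$.

A block applies the two layers

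$$
\mathrm{Attn}(Z)_i=Z_i+\sum_{h=1}^H\frac{\sum_{j\in\mathcal N_i}e^{s^h_{ij}}\,Z_jW_V^h}{\sum_{j\in\mathcal N_i}e^{s^h_{ij}}}\,W_O^{h\top},
\qquad s^h_{ij}=\langle Z_iW_Q^h,Z_jW_K^h\rangle,
$$

$$
\mathrm{FF}(Z)_i=Z_i+\mathrm{ReLU}(Z_iW_1+b_1)W_2+b_2 .
$$

The attention weights are $d\times d_h$ matrices, and $W_1,W_2^\top\in\mathbb R^{d\times d_{\rm ff}}$. Finite stacks of blocks form the class $\mathcal T^{H,d_h,d_{\rm ff}}$. As in the theorem of Shi et al., there is no layer normalization or positional encoding.

An attention layer is *active* if some $W_O^h\neq0$. Otherwise it is the identity. A network is *thin* if it lies in $\mathcal T^{1,1,1}$ and all its weights and biases lie in $[-2,2]$.

### 2.2 Universality of Sparse Transformers

Yun et al. (2020a) proved that $\mathcal T^{2,1,4}$ with full attention approximates all continuous permutation equivariant functions. Yun et al. (2020b) and Zaheer et al. (2020) treated sparse masks, and Shi et al. (2021) removed the diagonal. The printed statement of Shi et al. omits equivariance, which is necessary for their architecture.

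Kajitsuka & Sato (2024) showed that one softmax layer suffices with full attention. The closest result to ours is that of Cheng et al. (2025), who cover all connected masks for $d\ge2$. It includes universality with one attention layer and no diagonal, at a fixed length under Lebesgue measure. He et al. (2026) and de Feo (2026) give approximation rates at a fixed length with positional encodings, and de Feo also treats general measures.

Across lengths, full attention depends only on token proportions (Pérez et al., 2019), and it approximates all continuous functions of a token and these proportions (Furuya et al., 2024). Theorem 1(iii) below is the $L^p$ form of these facts and is included for comparison. For causal hard attention, Yang et al. (2024) showed that strict masking recognizes more languages than non-strict masking.

Our proofs borrow several ideas.

- Neighborhood refinement describes the approximation power of graph networks (Xu et al., 2019; Azizian & Lelarge, 2021; Geerts & Reutter, 2022). Böker et al. (2023) use iterated spaces of measures for this purpose, and Loukas (2020) relates depth to diameter.
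- Encoding a multiset by power sums is due to Zaheer et al. (2017).
- One-neuron residual networks are studied by Lin & Jegelka (2018) and Zhou et al. (2026).
- Bit strings are stored in a single real number by Siegelmann & Sontag (1995), and by Vardi et al. (2022) to simulate wide networks with narrow ones.
- Weiss et al. (2021) use a distinguished token to count with attention.

## 3 What Is Gained by Dropping the Diagonal?

### 3.1 Sequences of Varying Length

Fix $d\ge1$ and $1\le p<\infty$. Let $\mu$ be any Borel probability measure on $\bigsqcup_{n\ge2}[0,1]^{n\times d}$. For Borel maps $f,g$ that send each sequence to a real matrix of the same shape, put

$$
d_p(f,g)=\Big(\int\frac1n\sum_{i=1}^n\|f(X)_i-g(X)_i\|_p^p\,d\mu(X)\Big)^{1/p},
$$

where $n$ is the length of $X$. For Lebesgue measure at one length, this is the distance of Shi et al. up to a constant factor.

A *target* is such a map with $d_p(f,0)<\infty$. It is *approximable* by a class of networks if it is a $d_p$-limit of them. Each network uses the same weights at all lengths. A permutation $\tau$ acts by $(\tau X)_{\tau(i)}=X_i$, and $f$ is *equivariant* if $f(\tau X)=\tau f(X)$ for all $\tau$ and $X$. We write $\pi_X=\frac1n\sum_i\delta_{X_i}$ for the token proportions.

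The information available to a token after $t$ attention layers is its *view*:

$$
v_i^0(X)=X_i,\qquad
v_i^{t+1}(X)=\Big(v_i^t(X),\ \frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\delta_{v_j^t(X)}\Big).
$$

Views lie in the spaces $V_0=[0,1]^d$ and $V_{t+1}=V_t\times\mathcal P(V_t)$, where $\mathcal P$ denotes the Borel probability measures.

### 3.2 Universal Approximability

On a constant sequence $(x,\dots,x)$, every attention layer averages equal values, so no network can detect the length. Without diag-attention, this is the only obstruction besides equivariance.

**Theorem 1.** *Let $\mu$ be arbitrary and let $f$ be an equivariant target.*

*(i) The target $f$ is approximable without diag-attention if and only if, outside a $\mu$-null set, its output row on a constant sequence $(x,\dots,x)$ does not depend on the length. In that case, thin networks with at most two active layers suffice.*

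*(ii) If $\mu$ is concentrated on one length, thin networks with at most one active layer suffice. For some $\mu$ and $f$ satisfying the condition in (i), one active layer does not suffice at any network size.*

*(iii) The target $f$ is approximable with full attention if and only if, outside a $\mu$-null set, $f(X)_i$ is determined by $X_i$ and $\pi_X$.*

The condition in (i) holds automatically at a fixed length. Theorem 1 therefore contains the theorem of Shi et al., with $\mathcal T^{1,1,1}$ in place of $\mathcal T^{2,1,4}$, with bounded weights, and with $n=2$ and $p=1$ included.

The condition in (iii) implies the one in (i), but the converse fails. Take tokens $x\ne y$, and let $\mu$ be uniform on $(x,y)$ and $(x,y,x,y)$. Let $f(X)_i$ be the first basis vector $e_1$ if $X_i$ occurs again in $X$, and $0$ otherwise. Every network with full attention has error at least $1/2$, while the error without diag-attention can be made arbitrarily small. The separation requires that proportions do not reveal the length. If a token such as `[CLS]` occurs exactly once in every sequence, the two classes coincide.

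The proof keeps the division into quantization, contextual mapping and value mapping of Yun et al. (2020a).

**Step 1: Reduce to a function of quantized views.** A network with $A$ active layers computes a function of $v^A_i$. Conversely, every such function is close to one that depends only on the view of a rounded input.

**Step 2: Compute this function with a thin network.** One-neuron layers with bounded weights can run any Boolean circuit on an integer held in one coordinate. Each token packs powers of its current state into this integer. One layer of uniform attention then delivers the moments of its neighbors' states, from which it recovers their distribution. No hardmax limit is needed.

**Step 3: Identify the views.** Without diag-attention, the first layer shows token $i$ the distribution $\rho_i=\frac1{n-1}\sum_{l\ne i}\delta_{X_l}$. The second shows it the pairs $(X_j,\rho_j)$ of the other tokens. If $X_j\ne X_i$, then

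$$
\rho_j(\{X_i\})-\rho_i(\{X_i\})=\frac1{n-1}. \tag{1}
$$

Thus token $i$ learns $n$, and with it every count. With full attention, all tokens see the same distribution and this difference vanishes.

The details are in Appendix A.

### 3.3 Cost of Removing the Diagonal

We next take the target to be a given Transformer and bound the size of its replacement.

**Theorem 2.** *Let $T$ be a Transformer with full attention, head size $d_h$, and $P$ parameters of magnitude at most $B\ge2$. Let $\mu$ be any distribution on sequences of length at most $N$, let $0<\epsilon<1$, and put*

$$m=P+\log_2(BN/\epsilon).$$

*In each of the following forms, there is a network $g$ without diag-attention, with all parameters in $[-2,2]$, such that $d_p(T,g)\le\epsilon$.*

*(i) If $d\ge2$, then $g$ can be thin, with at most two active layers and $(Nm)^{O(1)}$ blocks.*

*(ii) If $d\ge2d_h+4$, then $g$ can lie in $\mathcal T^{1,d_h+1,1}$ and have $m^{O(1)}$ blocks.*

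*The implied constants depend only on $p$.*

The dimension condition in (ii) holds for BERT-base, and it can always be met by padding tokens with zeros. The example after Theorem 1 shows that there is no simulation in the opposite direction, at any cost.

In part (ii), a token cannot afford to collect the sequence. It also cannot simply add its own term to the attention output, because softmax does not report its denominator. Our construction lets a group of equal tokens stand in for the missing diagonal entry. Each other token raises its score on that group by exactly the amount that restores the denominator. The proof is in Appendix B.

## 4 General Attention Masks

### 4.1 Approximable Functions

Let $\mathcal C_A(M,\mu)$ be the set of targets approximable with mask $M$ and at most $A$ active layers. The depth, the weights and the sizes $H,d_h,d_{\rm ff}$ are unrestricted. Steps 1 and 2 apply to every mask and give the following description.

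**Theorem 3.** *For every mask $M$, distribution $\mu$, integer $A\ge0$ and target $f$, the following are equivalent.*

*(a) $f\in\mathcal C_A(M,\mu)$.*

*(b) $f$ is approximable by thin networks with mask $M$ and at most $A$ active layers.*

*(c) For all $X,Y$ outside one $\mu$-null set, $v_i^A(X)=v_j^A(Y)$ implies $f(X)_i=f(Y)_j$.*

### 4.2 When Is the Diagonal Redundant?

Shi et al. observed experimentally that several sparse masks also tolerate the loss of their diagonal. Fix the length $n$. Let $M$ satisfy $i\notin\mathcal N_i$ for all $i$, and let $M^+$ be $M$ with the diagonal added. Call $M$ *regular* if all $\mathcal N_i$ have the same size.

**Theorem 4.**

*(i) If $M$ is regular, or if the tokens of a sequence are almost surely distinct, then $\mathcal C_A(M,\mu)=\mathcal C_A(M^+,\mu)$ for every $A$.*

*(ii) If $M$ is not regular, then $\mathcal C_1(M^+,\mu)\not\subseteq\mathcal C_1(M,\mu)$ for some $\mu$ supported on two sequences.*

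*(iii) Let $d\ge2$, and suppose that $M$ is regular or $\mu$ is Lebesgue measure. Every Transformer with mask $M^+$ and $A$ active layers is within $\epsilon$ of a thin network with mask $M$, at most $A$ active layers and $(nm)^{O(1)}$ blocks. Here $m$ is defined as in Theorem 2, with $N=n$.*

Extra layers cannot always repair the loss in (ii). Take the sliding window $\mathcal N_i=\{i-1,i+1\}\cap[n]$ with $n\ge3$, and the two alternating sequences on tokens $x\ne y$. By induction, every view depends only on the token itself. With the diagonal, one layer distinguishes the end positions from the others.

### 4.3 Number of Attention Layers

Keep $n$ fixed and let the mask be arbitrary. Let $\mathcal R_i^t$ be the set of positions reachable from $i$ in at most $t$ steps, where a step goes from $l$ into $\mathcal N_l$. The *diameter* $D$ is the least $t$ with $\mathcal R_i^t=[n]$ for all $i$. An *automorphism* is a permutation $\tau$ with $\tau(\mathcal N_l)=\mathcal N_{\tau(l)}$ for all $l$.

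**Theorem 5.** *Let $D$ be finite and let $\mu$ be Lebesgue measure. The least $A$ for which $\mathcal C_A(M,\mu)$ contains every continuous automorphism-equivariant target is $D$ or $D+1$. It is $D$ if and only if, for each $i$, every permutation satisfying*

$$
\tau(\mathcal N_l)=\mathcal N_{\tau(l)}\qquad\text{for all } l\in\mathcal R_i^{D-1} \tag{2}
$$

*is an automorphism.*

For example, the Star mask (Guo et al., 2019) consists of a ring and a relay joined to every ring position. Suppose the ring has at least seven positions, so that $D=2$. Fix a ring position $i$, and swap two ring positions at ring distance at least three from $i$. This swap satisfies (2). It is not an automorphism, because an automorphism fixing the relay and two adjacent ring positions is the identity. The Star mask therefore needs exactly three attention layers.

Corollary 2 of Cheng et al. (2025) states that as many attention layers as are needed to connect all positions suffice. The example shows that, without positional encodings, this count can be one too small.

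## 5 Conclusion

We compared Transformers with and without diag-attention under arbitrary input distributions. Removing the diagonal from full attention preserves every approximable function at polynomial cost, and it adds functions that depend on token counts. For sparse masks at a fixed length, the diagonal can matter only when the mask is irregular and tokens repeat. These results concern representation in exact arithmetic. They do not address training, and the polynomial exponents have not been optimized.

# Appendix

## A Proof of Theorems 1 and 3

The mask is arbitrary in Sections A.1 and A.2.

### A.1 Proof for Step 1

Give $V_0$ the maximum metric. Give $V_{t+1}$ the maximum of the metric on $V_t$ and the 1-Wasserstein metric on $\mathcal P(V_t)$. Each $V_t$ is then a compact metric space. For sequences of equal length, coupling equal positions shows by induction that

$$
\mathrm{dist}\big(v_i^t(X),v_i^t(Y)\big)\le\|X-Y\|_\infty. \tag{3}
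$$

For an integer $b\ge1$ and a shift $\theta\in[0,1)$, define $\hat X=2^{-b}\lfloor2^bX+\theta\rfloor$ entrywise. Its entries lie in $[0,1]$, and $\|\hat X-X\|_\infty\le2^{-b}$.

**Lemma 6.** *Let $\mathcal S_A$ be the set of targets satisfying condition (c) of Theorem 3.*

*(a) The set $\mathcal S_A$ is closed and contains every network with at most $A$ active layers.*

*(b) For $f\in\mathcal S_A$ and $\epsilon>0$, there are positive integers $R,b$ and a map $\bar\Phi:V_A\to(2^{-b}\mathbb Z\cap[-R,R])^d$ such that $\bar f(X)_i=\bar\Phi(v_i^A(\hat X))$ satisfies $d_p(f,\bar f)\le\epsilon/2$ for every $\theta$.*

*Proof.* We first show that $f\in\mathcal S_A$ exactly when $f(X)_i=\Phi(v_i^A(X))$ almost everywhere for a Borel map $\Phi$. One direction is clear. For the other, restrict to a Borel set of full measure on which (c) holds. For a Borel set $S\subseteq\mathbb R^d$, the views with output in $S$ and those with output outside $S$ form disjoint analytic sets. Disjoint analytic sets are separated by a Borel set (Kechris, 1995, Theorem 14.7). Hence the output is measurable with respect to the view, and the Doob–Dynkin lemma gives $\Phi$.

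Let $\nu$ be the law of $v_i^A(X)$ when $X\sim\mu$ and $i$ is uniform in $[n]$. Then $\mathcal S_A$ is an isometric image of $L^p(\nu;\mathbb R^d)$, so it is closed.

Suppose that the state of each token is one continuous function of its view $v\in V_t$. A feed-forward layer preserves this property. An attention head returns

$$
\frac{\int e^{\langle q(v),k(u)\rangle}w(u)\,d\rho(u)}{\int e^{\langle q(v),k(u)\rangle}\,d\rho(u)}
$$

for continuous maps $q,k,w$. This is a continuous function of the next view $(v,\rho)$. Since each view contains the previous ones, induction proves (a).

For (b), approximate $\Phi$ within $\epsilon/4$ in $L^p(\nu)$ by a continuous map $\Phi'$, and let the integer $R$ bound its entries. Round $\Phi'$ to multiples of $2^{-b}$ to obtain $\bar\Phi$. By (3) and uniform continuity, the additional error is at most $\epsilon/4$ for large $b$. ∎

### A.2 Proof for Step 2

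#### A.2.1 Arithmetic (Feed-forward)

A *program* is a thin network with no active layer, and its *length* is its number of blocks. It acts on each token separately. Below, $z$ and $y$ denote different coordinates of a token, and coordinates not being updated are unchanged.

**Lemma 7.** *Let $\ell\ge1$ be an integer. Let $|\beta|,|c|\le2^\ell$ and $\lambda,\gamma,h\in[2^{-\ell},2^\ell]$, with $2\gamma\le h$. Programs of length $O(\ell)$ compute the following maps.*

*(a) $z\mapsto\lambda z+\beta$, $z\mapsto\min(z,\beta)$ and $z\mapsto\max(z,\beta)$.*

*(b) The map $F_{\beta,\lambda}$, which fixes $z\le\beta$ and sends $z\ge\beta$ to $\beta-\lambda(z-\beta)$, and the map $U_\lambda$, which fixes $z\ge0$ and sends $z\le0$ to $-\lambda z$.*

*(c) $y\mapsto y+c\,\mathrm{ReLU}(z-\beta)$.*

*(d) A map $K_{h,\gamma}$ that fixes each $z\in[0,h-\gamma]$ and sends each $z\ge h$ to $z-h$.*

*Proof.* For $a\in[-1,2]$, the layers

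$$z\mapsto z+(a-1)\mathrm{ReLU}(z),\qquad z\mapsto z-(a-1)\mathrm{ReLU}(-z)$$

multiply the positive and the negative half-line, respectively, by $a$. Thus $O(\ell)$ layers multiply either half-line by $\lambda$, and one more changes its sign or sends it to zero. To translate by $\beta$, scale by $2^{-\ell}$, add the bias $2^{-\ell}\beta$, and scale back. These operations give (a) and (b).

For (c), replace $z$ by $2^\ell(z-\beta)$, add $2^{-\ell}c\,\mathrm{ReLU}(z)$ to $y$, and restore $z$.

For (d), put $a=(h-\gamma)/\gamma\in[1,2^{2\ell}]$. The map $F_{h-\gamma,a}$ sends $z\ge h$ to $-a(z-h)$, so we can take $K_{h,\gamma}=U_{1/a}\circ F_{h-\gamma,a}$. ∎

**Lemma 8.** *Suppose that a map from $\{0,\dots,2^\ell-1\}$ to itself is computed on binary expansions by a circuit with at most $\ell$ NAND gates. Then a program of length $O(\ell^3)$ computes it in a single coordinate.*

*Proof.* We first compute affine forms of the bits. Let $z=\sum_{k<r}a_k2^k$ with $a_k\in\{0,1\}$, and let $|c|,|c_k|\le2^{r+2}$. Put $\kappa=2^{-2r-5}$, so that $\kappa\sum_k|c_k|\le1/8$.

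Add $1/4$ to $z$. Then, for $k=r-1,\dots,0$, apply $K_{h_k,1/4}$ with $h_k=2^k-\kappa c_k$. We claim that the value before step $k$ is

$$
\sum_{j\le k}a_j2^j+e_k,\qquad e_k=\tfrac14+\kappa\sum_{j>k}c_ja_j\in[\tfrac18,\tfrac38].
$$

This holds initially. If $a_k=1$, the value is at least $2^k+1/8\ge h_k$, so $h_k$ is subtracted. If $a_k=0$, it lies in $[0,2^k-5/8]\subseteq[0,h_k-1/4]$ and is unchanged. This proves the claim. The final value is $1/4+\kappa\sum_kc_ka_k$, and an affine map turns it into $c+\sum_kc_ka_k$. The length is $O(r^2)$.

The form $z+2^r(3-a_j-a_k)$ appends two bits to $z$, of which the higher is the NAND of $a_j$ and $a_k$. Evaluate the gates in this way one at a time, and use a last form to select the output bits. Throughout, $\ell\le r\le3\ell$. ∎

We call the first coordinate the *store*, and encode finite data in it as a nonnegative integer. By Lemma 8, a program can apply any map between finite sets to the store. It can also run any polynomial-time algorithm in polynomial length, since such algorithms have polynomial-size circuits.

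#### A.2.2 Quantization (Feed-forward)

Fix $0<\eta\le1/2$. A real number is *safe* if its fractional part is at most $1-\eta$. For any fixed $z$ and a uniform $\theta\in[0,1)$, the number $z+\theta$ is unsafe with probability $\eta$. Fubini's theorem gives the following fact.

**Shift principle.** For any random collection of at most $r$ real numbers, some fixed shift $\theta$ makes all of them safe with probability at least $1-r\eta$.

**Lemma 9.** *Let $d\ge2$, $\eta\ge2^{-\ell}$ and $|c|\le2^\ell$. A program of length $O(\ell^2)$ maps $(z,y)$ to $(z-\lfloor z\rfloor,\ y+c\lfloor z\rfloor)$ for all safe $z\in[0,2^\ell)$ and all $y$.*

*Proof.* For $h=2^{\ell-1},\dots,2,1$, add

$$\frac{ch}{\eta}\big(\mathrm{ReLU}(z-h+\eta)-\mathrm{ReLU}(z-h)\big)$$

to $y$, and then apply $K_{h,\eta}$ to $z$. Before each step, $z$ is safe and lies in $[0,2h)$. Either $z\le h-\eta$ and nothing changes, or $z\ge h$ and the step adds $ch$ to $y$ and subtracts $h$ from $z$. ∎

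This transfer gives two operations of polynomial length.

- *Reading* appends the integer part of a safe coordinate to the store, by taking $c$ to be a suitable power of two. Lemma 7(a) then clears that coordinate.
- *Writing* moves an integer $u$ from the store to a zero coordinate. Arrange the store as $2^{\ell+1}u+\sigma$ with $0\le\sigma<2^\ell$. Divide by $2^{\ell+1}$, transfer the integer part, and scale the store back. An affine map then produces signed dyadic values.

The *label* of a token $x$ is the concatenation of the $(b+1)$-bit integers $\lfloor2^bx_k+\theta\rfloor$ for $k\in[d]$.

**Lemma 10.** *There is a program that puts the label of $x$ in the store and clears the other coordinates, whenever $x\in[0,1]^d$ and all entries of $2^bx+\theta$ are safe. For $d\ge2$, its length is polynomial in $d$, $b$ and $\log(1/\eta)$.*

*Proof.* First apply $z\mapsto2^bz+\theta$ to every coordinate.

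Suppose that $d\ge2$. Multiply coordinate 2 by $2^{-b-2}$, so that it lies in $[0,1/2)$. Transfer the integer part of coordinate 1 to it, clear coordinate 1, and transfer the integer part back. Undo the scaling of coordinate 2. The store now holds the first integer, and we read the remaining coordinates.

Suppose that $d=1$. For $q=2^b,\dots,0$, apply $\min(\cdot,q)$ and then $F_{q-\eta,\lambda_q}$, where $\lambda_q=(2q+1-\eta)/\eta$. This sends the safe inputs with integer part $q$ to $-1-q$. It fixes all smaller safe inputs and all values produced earlier. Finally, apply $U_1$ and subtract $1$. ∎

#### A.2.3 Contextual Mapping (Self-attention)

**Lemma 11.** *Suppose that $n\le N$ and that each token $j$ stores an integer $\sigma_j\in[0,2^\ell)$. There is a thin network, depending only on $N$, $\ell$ and $d$, after which token $i$ stores $\sigma_i$ and the distribution*

$$\rho=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\delta_{\sigma_j},$$

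*written as a sorted list of atoms with their masses. It has one active layer and $(N\ell)^{O(1)}$ blocks.*

*Proof.* Let $G$ be the least power of two exceeding $N!\,2^{2N\ell}$. Each token computes

$$z_j=N!\sum_{k=1}^{2N}\sigma_j^k\,G^{k-1}.$$

Let $\bar z_i$ be the mean of $z_j$ over $\mathcal N_i$. Since $|\mathcal N_i|$ divides $N!$, each number $N!\int\sigma^k\,d\rho$ is an integer in $[0,G)$. These numbers are the base-$G$ digits of $\bar z_i$.

Apply attention with $W_Q=W_K=0$, $W_V=e_1$ and $W_O=G^{-2N}e_1$, and multiply the store by $G^{2N}$. The result is the integer $G^{2N}z_i+\bar z_i$. Its digits give $\sigma_i$ and the first $2N$ moments of $\rho$.

These moments determine $\rho$ among distributions with at most $N$ atoms. Indeed, the difference of two such distributions has at most $2N$ atoms, and the corresponding Vandermonde matrix is invertible.

To find $\rho$ in polynomial time, try each $r\le N$. Treat $r$ times the first $r$ moments as power sums, and form the corresponding monic polynomial of degree $r$ by Newton's identities. Factor it over $\mathbb Q$, which takes polynomial time (Lenstra et al., 1982). Accept if it has $r$ integer roots, counted with multiplicity, whose empirical distribution has all $2N$ required moments. The choice $r=|\mathcal N_i|$ is accepted, and every accepted choice yields $\rho$. ∎

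#### A.2.4 Value Mapping (Feed-forward)

*Proof of Theorem 3.* Clearly (b) implies (a), and Lemma 6(a) shows that (a) implies (c).

Assume (c), and take $R,b,\bar\Phi$ from Lemma 6(b). Choose $N$ and then $\eta$ so that

$$\mu(n>N)+Nd\eta\le\big(\epsilon/(4Rd)\big)^p.$$

By the shift principle, we can choose $\theta$ so that, outside a set of at most this probability, $n\le N$ and all entries of $2^bX+\theta$ are safe.

Rounded sequences of length at most $N$ have only finitely many views of depth at most $A$. Number these views. After Lemmas 10 and 8, token $i$ stores the number of $v_i^0(\hat X)$. Lemma 11 followed by Lemma 8 replaces the number of $v_i^t(\hat X)$ by that of $v_i^{t+1}(\hat X)$, using one active layer.

After $A$ rounds, compute $\bar\Phi(v_i^A(\hat X))$ in the store. Write its entries $2,\dots,d$ to their coordinates, and decode the first entry by an affine map. Finally, clip all coordinates to $[-R,R]$.

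The resulting thin network $g$ equals $\bar f$ outside the exceptional set. On that set, their rows differ by at most $2Rd$ in norm. Hence $d_p(\bar f,g)\le\epsilon/2$ and $d_p(f,g)\le\epsilon$. ∎

### A.3 Proof for Step 3

*Proof of Theorem 1.* Consider the mask without diag-attention, and let $A\ge2$. We claim that $v_i^A(X)=v_j^A(Y)$ in exactly the following cases:

1. $Y=\tau X$ for a permutation $\tau$ with $\tau(i)=j$;
2. $X$ and $Y$ are constant sequences with the same token.

In both cases, equality follows by induction. Conversely, $v_i^1(X)=(X_i,\rho_i)$ reveals whether $X$ is constant. If it is not, then $v_i^2(X)$ has an atom $(X_l,\rho_l)$ with $X_l\ne X_i$. Equation (1) gives $n$, and $(n-1)\rho_i$ is the multiset of the other tokens. This proves the claim.

Thus $\mathcal S_A=\mathcal S_2$ for all $A\ge2$, and an equivariant target lies in this closed set exactly under the condition in (i). Theorem 3 now proves (i).

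At a fixed length, $(X_i,\rho_i)$ already determines the multiset of the other tokens, so one active layer suffices. For the lower bound, let $\mu$ be uniform on $(x,y)$ and $(x,y,y)$, with $x\ne y$, and let $f(X)_i=ne_1$. The first token has depth-one view $(x,\delta_y)$ in both sequences, so $f\notin\mathcal S_1$. This proves (ii).

With full attention, $v_i^1(X)=(X_i,\pi_X)$. If $v_i^t(X)=\Gamma(X_i,\pi_X)$ for all $X$ and $i$, then the second component of $v_i^{t+1}(X)$ is the image of $\pi_X$ under $\Gamma(\cdot,\pi_X)$. Hence deeper views carry no further information, and Theorem 3 gives (iii). ∎

## B Proof of Theorem 2

In this section, *poly* denotes a quantity bounded by $m^{O(1)}$.

### B.1 Finite Precision

The network $T$ has at most $2P$ layers. Since attention weights sum to one, each layer multiplies $1+\|Z\|_\infty$ by at most $(BP)^{O(1)}$. All activations on the unit cube are therefore bounded by some $R=2^{\rm poly}$.

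Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. For inputs bounded by $R+1$ and parameters bounded by $B+1$, each layer is thus jointly Lipschitz in its input and parameters. In the maximum norm, the constant is $\Lambda=(BPR)^{O(1)}$, independently of $n$ and the mask.

Suppose that the input and the parameters are rounded within $2^{-b}$, and each layer is evaluated within $2^{-b}$. By induction, the final error is at most $(3\Lambda)^{2P}2^{-b}$, provided this number is at most $1$. Choose $b=\mathrm{poly}$ to make it at most $\epsilon/(2d)$. The rounded parameters will be built into our circuits.

Addition, multiplication, division by numbers at least $1$, exponentials of nonpositive numbers and logarithms of numbers at least $1$ can be evaluated in time polynomial in the bit length and the number of digits required. We always subtract the largest score before taking exponentials, so these operations suffice.

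Both constructions begin with Lemma 10 and end by writing the output and clipping it to $[-R,R]$. It suffices that they perform the rounded computation outside a set of probability

$$
\big(\epsilon/(4Rd)\big)^p=2^{-\rm poly}. \tag{4}
$$

Each token will read $O(P)$ real numbers in total. We choose the shifts in the order of the reads, applying the shift principle to the network constructed so far. Then $\eta=2^{-\rm poly}$ keeps the total failure probability below (4). From now on, we assume that all reads are safe.

### B.2 Proof for Part (i)

Apply Lemma 11 twice, starting from the labels. By (1), token $i$ can then recover the multiset of the other rounded tokens, unless $\hat X$ is constant. In that case it uses a sequence of two copies of $\hat X_i$, on which $T$ has the same output row.

The token now evaluates $T$ on the recovered sequence, by a circuit of size $(Nm)^{O(1)}$, and keeps its own row. Equivariance makes the order of the other tokens irrelevant. Lemma 8 completes the proof. ∎

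### B.3 Proof for Part (ii)

After quantization, tokens with equal labels have identical rows. The remaining network is equivariant, so these rows stay identical.

#### B.3.1 Calling One Head

Suppose that every token stores dyadic vectors $q_i,k_i\in\mathbb R^{d_h+1}$ and a dyadic scalar $w_i$, all with poly bits. We claim that poly blocks let token $i$ store

$$
\frac{\sum_{j\ne i}e^{\langle q_i,k_j\rangle}w_j}{\sum_{j\ne i}e^{\langle q_i,k_j\rangle}} \tag{5}
$$

to any prescribed accuracy $2^{-\rm poly}$, while keeping its other data.

Write copies of $q_i,k_i,w_i$ to $2d_h+3$ coordinates other than the store. One head with entries in $\{0,1\}$ adds (5) to the coordinate holding $w_i$. Scale this coordinate to the required precision, translate it to be nonnegative, shift it, and read it. Then subtract $w_i$ in the store and clear the other coordinates. We refer to this procedure as a *call*.

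One call computes the maximum of integers $u_j\in[0,2^\ell)$ held by the tokens, for $\ell=\mathrm{poly}$. Use scores $\beta u_j$ and values $u_j$, where the integer $\beta=\mathrm{poly}$ satisfies $N2^\ell e^{-\beta}\le1/8$. Then (5) is within $1/8$ of $\max_{j\ne i}u_j$. A call with accuracy $1/8$, followed by rounding and comparison with $u_i$, gives the exact maximum.

In particular, a nonempty group of tokens holding the same data can *broadcast* it, by letting all other tokens submit zero.

#### B.3.2 Choosing the Stand-ins

Two maximum computations reveal the largest and the smallest label. If they agree, $\hat X$ is constant. Each token then evaluates $T$ on two copies of itself and submits zeros to all later calls.

Otherwise, let $I^+$ and $I^-$ be the disjoint sets of positions carrying these two labels. A call with zero scores and values $\mathbf 1[j\in I^+]$ returns

$$\frac{|I^+|-1}{n-1}\ \text{ on } I^+,\qquad \frac{|I^+|}{n-1}\ \text{ on } I^-.$$

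Compute these numbers to accuracy $1/(16N^2)$ and broadcast both. The reciprocal of their difference is within $1/4$ of $n-1$. Rounding therefore gives every token $n$, and then $|I^+|$. The same procedure gives $|I^-|$.

#### B.3.3 Restoring the Diagonal Term

Each token keeps its rounded state in $T$ and evaluates the feed-forward layers of $T$ by itself. Consider one head of $T$, with queries $q_i$, keys $k_j$ and scores $s_{ij}=\langle q_i,k_j\rangle$. Let $w_j$ be one coordinate of its values.

Fix $I\in\{I^+,I^-\}$. The tokens in $I$ broadcast their common key $k_I$ and value $w_I$. With $s_{iI}=\langle q_i,k_I\rangle$, each token computes

$$
t_i=\log\frac{|I|e^{s_{iI}}+e^{s_{ii}}}{|I|},\qquad
u_i=\frac{|I|e^{s_{iI}}w_I+e^{s_{ii}}w_i}{|I|e^{s_{iI}}+e^{s_{ii}}}.
$$

Use the queries $(q_i,t_i)$. Use the keys $(k_j,0)$ for $j\notin I$ and $(0,1)$ for $j\in I$. For $i\notin I$, the denominator in (5) becomes

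$$
\sum_{j\notin I\cup\{i\}}e^{s_{ij}}+|I|e^{t_i}=\sum_{j=1}^ne^{s_{ij}},
$$

which is the denominator of full attention. Let $\alpha_i$ and $\beta_i$ be the results of two calls with values $w_j\mathbf 1[j\notin I]$ and $\mathbf 1[j\in I]$. Then

$$
\alpha_i+\beta_iu_i=\frac{\sum_{j=1}^ne^{s_{ij}}w_j}{\sum_{j=1}^ne^{s_{ij}}}\qquad(i\notin I). \tag{6}
$$

Run this procedure for both $I^+$ and $I^-$. Every position lies outside at least one of them and uses the corresponding result.

An error $\xi$ in $t_i$ changes the attention weights by at most $2\xi$ in $\ell_1$, and all values are bounded by $2^{\rm poly}$. Thus poly bits of accuracy in $t_i$, $u_i$ and the calls give (6) as accurately as Section B.1 requires. Each token then applies the output matrices and the residual connection in its store.

Over all layers, heads and value coordinates, we make $O(P)$ calls. All stored data have poly bits, so the network has poly blocks. ∎

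## C Proofs for General Masks

### C.1 Proof of Theorem 4

(i) Under either hypothesis, the distribution of views over a neighborhood determines their multiset. For a regular mask, the size of the neighborhood is known. For distinct tokens, it is the number of atoms, since a view contains its token.

Hence, for both $M$ and $M^+$, two positions have equal views of depth $t+1$ exactly when their own depth-$t$ views agree and the multisets of depth-$t$ views over their $M$-neighborhoods agree. By induction, the two masks induce the same equalities between views. Theorem 3 gives the claim.

(ii) Choose $i,j$ with $|\mathcal N_i|\ne|\mathcal N_j|$, and tokens $x\ne y$. Let $X$ carry $x$ at position $i$ and $y$ elsewhere. Define $Y$ likewise with $j$, and let $\mu$ be uniform on $\{X,Y\}$.

Let $f(Z)_l$ be the mean of the tokens over $\mathcal N_l\cup\{l\}$. Then $f\in\mathcal C_1(M^+,\mu)$ and $f(X)_i\ne f(Y)_j$. Under $M$, however, $v_i^1(X)=v_j^1(Y)=(x,\delta_y)$, so $f\notin\mathcal C_1(M,\mu)$.

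(iii) Use the rounded computation of Section B.1. For each active layer of the given network, apply Lemma 11 to the pairs consisting of a token's label and its current rounded state.

As in (i), each token recovers the multiset of its neighbors' states, provided the mask is regular or the labels are distinct. It adds its own state and evaluates its row of the layer by a circuit of size $(nm)^{O(1)}$.

Under Lebesgue measure, some two labels agree with probability at most $n^22^{-b}$. Taking $b$ and $\log(1/\eta)$ larger, but still polynomial in $m$, keeps the total failure probability below (4). ∎

### C.2 Proof of Theorem 5

Suppose first that $A<D$. Then there are positions $i,l$ such that row $i$ of every network with at most $A$ active layers is independent of $X_l$. This property passes to $L^p$-limits. It excludes the equivariant target whose rows all equal the mean token.

Next, let $X$ and $Y$ each have distinct tokens, and suppose that $v_i^A(X)=v_j^A(Y)$. If two positions have equal views of depth $r+1$, then their neighbors have the same set of depth-$r$ views. By induction on $t\le A$, every $l\in\mathcal R_i^t$ therefore has a partner $\tau(l)$ with

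$$v_l^{A-t}(X)=v_{\tau(l)}^{A-t}(Y).$$

This partner is the unique position with $Y_{\tau(l)}=X_l$. Thus $\tau$ is injective, $\tau(i)=j$, and $\tau(\mathcal N_l)=\mathcal N_{\tau(l)}$ for all $l\in\mathcal R_i^{A-1}$.

If $A\ge D$, then $\tau$ is a permutation and $Y=\tau X$. It is an automorphism if $A=D+1$, and also if $A=D$ and the criterion of the theorem holds. In both cases, every automorphism-equivariant target satisfies condition (c) of Theorem 3 and is approximable.

Finally, suppose that $\tau$ satisfies (2) for some $i$ but is not an automorphism. Induction on $t\le D$ gives $v_l^t(X)=v_{\tau(l)}^t(\tau X)$ for all $X$ and all $l\in\mathcal R_i^{D-t}$. Since $\tau$ preserves Lebesgue measure, every $f\in\mathcal C_D(M,\mu)$ satisfies

$$f(X)_i=f(\tau X)_{\tau(i)}$$

almost everywhere, and everywhere if $f$ is continuous.

Fix $X^0$ with distinct tokens, and let $O$ be its orbit under the automorphisms. Then $\tau X^0\notin O$. The target $f(X)_l=\mathrm{dist}(X,O)\,e_1$ is continuous and automorphism-equivariant, but it violates this identity at $X^0$. Hence $D$ active layers do not suffice. ∎
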